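# A Complexity Dichotomy for the Affine Generalized Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the complexity of the generalized complementarity problem with affine rational data, for every class of problems that is closed under direct sums and rational orthogonal transformations. Solvability is decidable in polynomial time if the class is column monotone, is row monotone, or satisfies one degenerate scalar condition. For every other class it is NP-complete. Unless NP = coNP, these other classes have no polynomially computable smooth merit function whose approximate stationary points yield solutions. For square problems, a single nonmonotone block already causes NP-completeness when it is padded with copies of any block whose symmetric part is nonscalar and has a positive eigenvalue. On boxes, each closed class of matrices that is not entirely negative semidefinite is polynomial, CLS-complete or PPAD-complete. As an application, problems given by two symmetric positive definite matrices with condition numbers at most κ₁ and κ₂ are polynomial if (√κ₁ − 1)(√κ₂ − 1) ≤ 2 and NP-complete otherwise.

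**Key words.** Generalized complementarity problem, merit function, stationary point, monotonicity, dichotomy theorem, NP-completeness.

**AMS subject classifications.** 90C33, 90C60, 68Q17.

## 1 Introduction

Given $F,G:\Re^m\to\Re^n$, the *generalized complementarity problem* (GCP) asks for a vector $x$ with

$$F(x)\ge 0,\qquad G(x)\ge 0,\qquad F(x)^TG(x)=0 .$$

We study the affine case $F(x)=Mx+p$, $G(x)=Nx+q$ with rational data. If $N$ is square and nonsingular, the substitution $z=G(x)$ gives a linear complementarity problem with matrix $MN^{-1}$. We write LCP$(q,A)$ for the problem $z\ge0$, $Az+q\ge0$, $z^T(Az+q)=0$.

For $m=n$, Kanzow and Fukushima [9] reformulate GCP as the minimization of

$$\Psi(x)=\frac12\sum_i\Big(\sqrt{F_i(x)^2+G_i(x)^2}-F_i(x)-G_i(x)\Big)^2 .$$

They prove that a stationary point is a solution if $F'(x)G'(x)^{-1}$ is a $P_0$-matrix, in particular if it is positive semidefinite. They also observe that strong monotonicity of $F$ and $G$ separately does not give bounded level sets. Their Example 6.5 uses the positive definite matrices

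$$M=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad N=\begin{pmatrix}5&-2\\-2&1\end{pmatrix}. \tag{1}$$

Could another merit function, or another algorithm, handle all pairs of this kind? More generally, which assumptions on the two mappings make the problem tractable?

Some assumptions, such as the $P$-property, refer to the coordinate axes. Others involve only inner products, norms, spectra and symmetry. We answer the question for all assumptions of the second kind that are preserved by direct sums. Theorem 3.1 lists three tractable cases and shows that everything else is NP-complete.

The statement is modelled on Schaefer's dichotomy theorem for satisfiability [18]. Two of the three tractable cases are familiar from the extended linear complementarity problem; see Ye [21], Mangasarian and Pang [13] and Gowda [7]. Hardness is known for particular families, among them general LCPs [2], $P_0$-matrix LCPs [10] and quadratic programs with one negative eigenvalue [16]. Those reductions choose their matrices freely. Here the matrix is prescribed up to rotations and repetitions, and it may violate monotonicity by an arbitrarily small amount. We know of no earlier classification of this kind.

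Section 2 fixes the terminology, and Section 3 proves the dichotomy. Section 4 gives its consequence for merit functions. Section 5 shows that one nonmonotone block is enough for hardness, and Section 6 treats boxes, where solutions always exist. Section 7 determines the exact thresholds for separately strongly monotone mappings. Section 8 states what remains open.

**Notation.** The vector of ones is $\mathbf 1$, and $t_+=\max\{t,0\}$. Vector inequalities, including strict ones, are componentwise. The direct sum of $k$ copies of $A$ is $A^{(k)}$. A square matrix is *monotone* if $x^TAx\ge0$ for all $x$, and *scalar* if it is a multiple of the identity.

## 2 Mathematical Background

The pair $(M,N)$ enters the problem only through the subspace

$$L=\{(Nx,Mx): x\in\Re^m\}\subseteq\Re^n\times\Re^n .$$

An instance is *feasible* if $(q,p)+L$ contains a point $(a,b)\ge0$. It is solvable if such a point also satisfies $a^Tb=0$. For an orthogonal matrix $U$, put $UL=\{(Ua,Ub):(a,b)\in L\}$.

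**2.1 Definition.** A class $\mathcal C$ of rational subspaces, of arbitrary orders $n$, is *coordinate-free* if it is closed under direct sums and under $L\mapsto UL$ for rational orthogonal $U$. The problem GCP$(\mathcal C)$ is to decide solvability of an instance $(M,N,p,q)$ whose subspace belongs to $\mathcal C$. □

Membership in $\mathcal C$ is a promise, and all our reductions respect it. They produce pairs $(UM,UN)$, where $M,N$ are direct sums of fixed blocks. For square blocks one can equally use $(UMU^T,UNU^T)$. Solvability is always in NP: guess which components vanish and solve a linear program.

We need three elementary rational constructions.

**2.2 Lemma.** *The following can be done in polynomial time.*

*(a) Write a positive rational number as a sum of rational squares.*

*(b) Complete a rational matrix $V$ with $n$ orthonormal columns and at least $n$ zero rows to a rational orthogonal matrix.*

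*(c) Given rational vectors $u,v$ with $u^Tv>0$, find a rational orthogonal $Q$ with $Qu>0$ and $Qv>0$.*

PROOF. (a) Write $r/s=rs/s^2$ and expand $rs$ in binary. Each power of two is a sum of at most two squares.

(b) Let the columns of $E$ be $n$ coordinate vectors with $E^TV=0$. Then $I-(E-V)(E-V)^T$ is orthogonal and maps $E$ to $V$.

(c) Dimension one is trivial. Otherwise split the coordinates into two nonempty sets and take their normalized indicator vectors. Since the angle between $u$ and $v$ is acute, a congruent copy of $(u,v)$ fits into the open quadrant spanned by these two vectors, symmetrically about its bisector. The entries of this copy are positive, and their reciprocals are at most exponential in the input size. The copy is reached by at most two reflections. Round their normal vectors to polynomially many digits. □

## 3 Polynomial and NP-Complete Classes

Let $L^\perp=\{(u,v):N^Tu+M^Tv=0\}$.

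**3.1 Theorem.** *Let $\mathcal C$ be coordinate-free. Then GCP$(\mathcal C)$ is decidable in polynomial time in each of the following cases.*

*(A) Column monotonicity: $a^Tb\ge0$ for all $L\in\mathcal C$ and $(a,b)\in L$.*

*(B) Row monotonicity: $u^Tv\le0$ for all $L\in\mathcal C$ and $(u,v)\in L^\perp$.*

*(C) There is $\lambda>0$ such that $u=\lambda v$ for all $L\in\mathcal C$ and $(u,v)\in L^\perp$.*

*In every other case GCP$(\mathcal C)$ is NP-complete.*

If $N$ is square and nonsingular, (A) and (B) both say that $MN^{-1}$ is monotone, and (C) says that $MN^{-1}=-\lambda I$.

The hardness proof rests on the next lemma. It shows that a block violating (B) and (C) can be rotated so as to impose prescribed linear equations on the other blocks.

**3.2 Lemma.** *Fix a rational subspace $L_0\subseteq\Re^d\times\Re^d$ and a rational pair $(u,v)\in L_0^\perp$ such that $u,v$ are linearly independent and $u^Tv>0$. Given a rational subspace $Z\subseteq\Re^n$, one can compute in polynomial time an integer $k$ and a rational orthogonal matrix $U$ of order $n+dk$ with the following properties.*

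*(i) $U$ fixes $Z\times\{0\}$ pointwise.*

*(ii) Let $L\subseteq\Re^n\times\Re^n$ be any subspace and $(a,b)\in U(L\oplus L_0^{(k)})$. If the last $dk$ components of $a$ and of $b$ are nonnegative, then $a,b\in Z\times\{0\}$.*

PROOF. Let the $s$ columns of $K$ span $Z^\perp$, and put $k=2s+1$. Number the copies of $\Re^d$ from $0$ to $2s$. A superscript $j$ places a vector in copy $j$, with zeros elsewhere.

Let $\bar u\ne0$ be the component of $u$ orthogonal to $v$, and $\bar v\neq0$ the component of $v$ orthogonal to $u$. Define

$$Y=(\bar u^1,\dots,\bar u^s,\bar v^{s+1},\dots,\bar v^{2s}),\qquad \tilde K=(K,K),\qquad D=Y+\begin{pmatrix}\tilde K\\0\end{pmatrix},$$

and let $U_1=I-2D(D^TD)^{-1}D^T$. This reflection fixes every vector orthogonal to the columns of $D$. In particular it fixes $Z\times\{0\}$, the vectors $u^0$ and $v^0$, the vectors $v^j$ with $1\le j\le s$, and the vectors $u^j$ with $j>s$.

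The matrix $\Lambda=Y^TY$ is diagonal and positive definite, and $D^TD=\Lambda+\tilde K^T\tilde K$. For $1\le j\le s$ we have $D^Tu^j=\Lambda e_j$. The first $n$ components of $U_1u^j$ are therefore

$$-2\tilde K(\Lambda+\tilde K^T\tilde K)^{-1}\Lambda e_j=-2T^{-1}Ke_j,\qquad T=I+\tilde K\Lambda^{-1}\tilde K^T. \tag{2}$$

Since $T$ maps $Z^\perp$ onto itself, the vectors (2) span $Z^\perp$. The same holds for the first $n$ components of the vectors $U_1v^j$, $j>s$.

By Lemma 2.2(c), there is a rational orthogonal $U_2$, acting only on the last $dk$ coordinates, such that $U_2u^0$ and $U_2v^0$ are positive in all these coordinates. Put $U=U_2U_1$. Then (i) holds.

Every $(a,b)$ as in (ii) satisfies

$$(Uu^j)^Ta+(Uv^j)^Tb=0\qquad(j=0,\dots,2s).$$

The equation with $j=0$ forces the last $dk$ components of $a$ and $b$ to vanish. The equations with $1\le j\le s$ then give $a\in Z\times\{0\}$, and those with $j>s$ give $b\in Z\times\{0\}$. □

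PROOF OF THEOREM 3.1. In case (A), the function $a^Tb$ is convex on $(q,p)+L$. Its minimum over the feasible set is computable in polynomial time [11], and the instance is solvable exactly when this minimum is zero.

In cases (B) and (C), feasibility implies solvability, so linear programming decides the problem. For (B) this is the argument of [13]. The quadratic function $a^Tb$ is nonnegative on the feasible polyhedron and hence attains its minimum. At a minimizer there are multipliers $\alpha,\beta\ge0$ with $\alpha^Ta=\beta^Tb=0$ and $(b-\alpha,a-\beta)\in L^\perp$. Thus

$$0\ge(b-\alpha)^T(a-\beta)=a^Tb+\alpha^T\beta\ge a^Tb .$$

In case (C), $L$ contains all pairs $(z,-\lambda z)$. If $(a,b)$ is feasible, then $(a+b/\lambda,0)$ is a solution.

Now suppose that (A), (B) and (C) all fail. We first select two fixed members of $\mathcal C$.

Since (B) fails, some $L^\perp$ contains a rational pair with $u^Tv>0$. If $u=\lambda v$, the failure of (C) provides a rational pair $(u',v')$ with $u'\neq\lambda v'$, possibly for another member. We then replace $(u,v)$ by $(u\oplus\varepsilon u',v\oplus\varepsilon v')$ with a small rational $\varepsilon>0$. Hence $\mathcal C$ contains a subspace $L_0$ as in Lemma 3.2.

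Since (A) fails, some $L_1\in\mathcal C$ contains a rational pair with $a^Tb<0$. By taking a direct sum of rational multiples of this pair and using Lemma 2.2(a), we may assume $\|a\|=1$. After a rational reflection, the pair is

$$a=(1,0),\qquad b=(-\lambda,h),\qquad \lambda>0 .$$

We reduce from one-in-three satisfiability without negations, which is NP-complete [18]. Given triples $c$ of indices in $\{1,\dots,\ell\}$, one asks whether the system

$$\sum_{j\in c}\xi_j=1\quad\text{for all }c,\qquad \xi_j+\xi_{j+\ell}=1\quad(j=1,\dots,\ell) \tag{3}$$

has a solution in $\{0,1\}^{2\ell}$. The real solutions of (3) form an affine space $\xi^0+W$, where the first $\ell$ entries of $\xi^0$ are $1/3$ and the others are $2/3$.

Let $L=L_1^{(2\ell)}$, listing first the first coordinates of all the copies. Then

$$\big((\xi,0),\,(-\lambda\xi,\,h\otimes\xi)\big)\in L\qquad\text{for all }\xi\in\Re^{2\ell}. \tag{4}$$

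Apply Lemma 3.2 to $Z=\{(\xi,h\otimes\eta):\xi,\eta\in W\}$. Our instance has the subspace $U(L\oplus L_0^{(k)})\in\mathcal C$ and the offsets

$$q=(\xi^0,\,0,\,0),\qquad p=\big(\lambda(\mathbf 1-\xi^0),\ \|h\|_\infty\mathbf 1,\ 0\big).$$

Suppose that $\xi^0+\xi$ is a binary solution of (3). The pair (4), extended by zeros, is fixed by $U$. Adding it to $(q,p)$ gives

$$a=(\xi^0+\xi,\,0,\,0),\qquad b=\big(\lambda(\mathbf 1-\xi^0-\xi),\ \|h\|_\infty\mathbf 1+h\otimes\xi,\ 0\big).$$

Since $\|\xi\|_\infty\le1$, these vectors are nonnegative and complementary.

Conversely, let $(a,b)$ be a solution. By Lemma 3.2(ii), both $a-q$ and $b-p$ belong to $Z\times\{0\}$. Hence the first $2\ell$ components of $a$ satisfy (3), and $b_j+b_{j+\ell}=\lambda$ for $j\le\ell$. One of $b_j,b_{j+\ell}$ is positive, so one of $a_j,a_{j+\ell}$ is zero. The first $2\ell$ components of $a$ are therefore a binary solution of (3). □

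## 4 Stationary Points

Under (B), every stationary point of the function $\Psi$ of Section 1 is a solution. Indeed, stationarity says that the vectors $u,v$ of partial derivatives with respect to $G$ and $F$ satisfy $(u,v)\in L^\perp$. By [9, Lemma 3.1], $u^Tv>0$ unless $\Psi(x)=0$.

We now show that no choice of merit function reaches beyond the list in Theorem 3.1.

**4.1 Definition.** A *polynomial reformulation* of GCP$(\mathcal C)$ assigns to each instance a differentiable function $\Phi:\Re^r\to[0,\infty)$ and positive rationals $\Gamma,\tau$ such that $\Phi(0)\le\Gamma$ and $\nabla\Phi$ is $\Gamma$-Lipschitz. It must provide polynomial-time procedures that

(a) compute $\Gamma$ and $\tau$, and evaluate $\nabla\Phi$ at rational points to any given number of digits;

(b) for a solvable instance, convert every rational $y$ with $\|\nabla\Phi(y)\|\le\tau$ into a solution. □

Additional variables are allowed, and $\tau$ may be exponentially small.

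**4.2 Corollary.** *If a coordinate-free class satisfies none of (A), (B), (C) and has a polynomial reformulation, then* NP = coNP.

PROOF. We use the argument of Megiddo and Papadimitriou [14]. By Ekeland's principle [4], there is a point of norm at most $4\Gamma/\tau$ at which $\|\nabla\Phi\|\le\tau/4$. Rounding it gives a rational $y$ of polynomial size with $\|\nabla\Phi(y)\|\le\tau/2$.

For such a $y$, the inequality $\|\nabla\Phi(y)\|\le\tau$ can be verified in polynomial time. If procedure (b) does not return a solution within its time bound, then $y$ certifies that the instance is unsolvable. Every unsolvable instance has such a certificate. The assertion follows from Theorem 3.1. □

## 5 A Single Nonmonotone Block

The preceding reduction uses many copies of the blocks that violate monotonicity. For square problems, one copy is enough in a wide range of cases.

Our first lemma is a rational version of a dilation argument familiar from the theory of matrix ranges [1].

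**5.1 Lemma.** *Fix a rational square matrix $B$ and a rational $\beta$ strictly between the extreme eigenvalues of $S=(B+B^T)/2$. There is $c>0$ with the following property. Let $X$ be a rational $n\times n$ matrix with $|X_{ij}|\le c/n$, which is symmetric if $B$ is symmetric. Then one can compute in polynomial time $k$ and a rational $V$ with*

$$V^TV=I,\qquad V^TB^{(k)}V=\beta I+X. \tag{12}$$

*Moreover, for each column of $V$ there is a copy of $B$ in which all other columns vanish, while this column is a nonzero vector that is not an eigenvector of $B^T$.*

PROOF. Consider the pairs $(V^TV,V^TB^{(k)}V)$ with rational $V$. Stacking matrices $V$ adds these pairs. By Lemma 2.2(a), we may also multiply them by positive rationals.

Let $e,f$ be orthogonal rational vectors, and put $\alpha=e^TBf$ and $\alpha'=f^TBe$. Use one copy of $B$, with $e$ in column $i$ and $\pm f$ in column $j\neq i$. Then $V^TV$ is diagonal, and the only off-diagonal entries of $V^TBV$ are $\pm\alpha$ in position $(i,j)$ and $\pm\alpha'$ in position $(j,i)$. Adding the same construction with $i$ and $j$ exchanged yields in these two positions either

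$$\pm(\alpha+\alpha',\ \alpha+\alpha')\qquad\text{or}\qquad\pm(\alpha-\alpha',\ \alpha'-\alpha).$$

Since $S$ is not scalar, some choice of $e,f$ has $\alpha+\alpha'\ne0$. If $B$ is not symmetric, some choice has $\alpha\neq\alpha'$. We can thus produce all off-diagonal entries of $X$ with weights $O(c/n)$.

Next give each column a small component, in a copy of its own, that is not an eigenvector of $B^T$. At this stage $V^TV$ is diagonal, and the diagonal entries of both matrices are $O(c)$.

For each $i$, it remains to add diagonal entries of the form $(1-O(c),\ \beta+O(c))$. Fix rational vectors $g_\pm$ whose Rayleigh quotients lie on opposite sides of $\beta$. For small $c$, the required pair is a positive rational combination of the pairs $(\|g_\pm\|^2,\ g_\pm^TBg_\pm)$. Placing these vectors in column $i$, in further copies, gives (12). □

The next lemma removes the coordinates that a dilation introduces.

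**5.2 Lemma.** *Let $\hat A$ be rational, let $(V,W)$ be rational and orthogonal, and put $C=V^T\hat AV$. Suppose that a rational $\xi\ge0$ satisfies $C^T\xi<0$, and that $\hat A^TV\xi$ is not in the range of $V$. Given $q$, one can compute in polynomial time a rational orthogonal $U$ and a vector $\hat q$ such that LCP$(\hat q,U^T\hat AU)$ is solvable if and only if LCP$(q,C)$ is.*

PROOF. The vector $g=W^T\hat A^TV\xi$ is nonzero. By Lemma 2.2(c), we may rotate the columns of $W$ so that $g<0$. Put $U=(V,W)$, $A'=U^T\hat AU$ and $\hat q=(q,R\mathbf 1)$. Then

$$A'^T(\xi,0)=(C^T\xi,\ g)\le-\gamma\mathbf 1$$

for a computable $\gamma>0$.

Multiplying $A'z+\hat q\ge0$ by $(\xi,0)$ shows that every feasible $z$ satisfies $\|z\|_1\le|\xi^Tq|/\gamma$. This bound does not depend on $R$, and it also holds for feasible points of LCP$(q,C)$. Choose $R$ larger than this bound times $\max|A'_{ij}|$. The additional components of $A'z+\hat q$ are then positive on the nonnegative vectors satisfying the bound. Hence the solutions of the large problem are exactly those of the small one, extended by zeros. □

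We now construct hard problems whose matrices are close to $\operatorname{diag}(0,1,\dots,1)$. Encoding exponentially many choices in one variable goes back to [16], and circuits are simulated by quadratic programs in [6]. The gate function (5) below vanishes exactly on correctly evaluated gates, so no simulation error has to be estimated.

**5.3 Lemma.** *Fix a rational $c\in(0,1/2]$. From a 3-CNF formula one can compute in polynomial time a problem LCP$(q,C)$, of some order $\nu$, that is solvable if and only if the formula is satisfiable. The matrix $C$ is symmetric and differs from $\operatorname{diag}(0,1,\dots,1)$ by at most $c/\nu$ in each entry. Moreover, $C\xi<0$ for an explicit $\xi\ge0$ with $\xi_\nu>0$.*

PROOF. Let the formula have $\ell$ variables. For $t\ge0$ define

$$\sigma_1=t-1,\qquad\sigma_{j+1}=2|\sigma_j|-1 .$$

Every strict sign pattern of $(\sigma_1,\dots,\sigma_\ell)$ occurs at a dyadic $t\in(0,2)$ with $O(\ell)$ digits. To see this, start from $\sigma_\ell=\pm1/2$ and solve backwards.

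Give the two literals of variable $j$ the values $(\sigma_j)_+$ and $(-\sigma_j)_+$. Let $f(t)$ be the minimum of $t$ and of the sums of the literal values in each clause. Then $f\ge0$ and $f(0)=0$. If the formula is unsatisfiable, $f$ vanishes on $[0,\infty)$. Otherwise $f(t^*)>0$ at one of the dyadic points above.

The function $f$ is computed by polynomially many gates. Gate $g$ has an input $s_g$, affine in $t$ and in earlier outputs, and the two outputs $y_g^\pm=(\pm s_g)_+$. A final affine function $s_0$ equals $f(t)$. Rescale the $g$th gate by $\varepsilon^g$, and $s_0$ by the next unused power of $\varepsilon$. All coefficients of variables in the functions $s_g$ and $s_0$ then carry a factor $\varepsilon$. Put

$$Q(t,y)=\frac12s_0^2+\sum_g\Big[\frac12(y_g^+-y_g^--s_g)^2+y_g^+y_g^-\Big]. \tag{5}$$

For $y\ge0$ and all real $t$ we have $Q\geq0$. Equality holds exactly when all gates are evaluated correctly and $s_0=0$.

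Let $\nu$ be the number of variables $(t,y)$ plus one, and let $\eta=c/\nu$. Each bracket in (5) equals

$$\tfrac12(y_g^+)^2+\tfrac12(y_g^-)^2-s_g(y_g^+-y_g^-)+\tfrac12s_g^2 .$$

We can therefore choose $\varepsilon$, of polynomial size, so that the Hessian of $Q$ differs from $\operatorname{diag}(0,1,\dots,1)$ by less than $\eta^2/2$ in each entry. In particular, $Q$ is strongly convex in $y$ with modulus $1/2$.

Let $y(t)$ minimize $Q(t,\cdot)$ over $y\ge0$, and put $\phi(t)=Q(t,y(t))$. Then $\phi$ is nonnegative and continuously differentiable, with $\phi'(t)=\partial_tQ(t,y(t))$. For $t\geq0$ it vanishes exactly where $f$ does. In particular, $\phi(0)=\phi'(0)=0$.

If the formula is satisfiable, $\phi(t^*)$ is the positive optimal value of a convex quadratic program of polynomial size. Hence we can choose in advance a rational $\delta>0$ of polynomial size such that $\phi(t^*)>2\delta$ in this case. Using $\|y(t)\|\le2\|\nabla_yQ(t,0)\|$, we can also choose $R\ge\eta(t+\mathbf 1^Ty(t))$ for all $t\in[0,2]$.

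Let LCP$(q,C)$ be the system of first-order conditions, on the nonnegative orthant, for

$$\tilde Q(t,y,v)=Q(t,y)-\delta t+\tfrac12v^2+v\big(R-\eta(t+\mathbf 1^Ty)\big).$$

Its Hessian $C$ has the asserted form. Take $\xi=(1,0,\dots,0,\eta/2)$. The last component of $C\xi$ is $-\eta/2$, and each other component is less than $\eta^2/2-\eta^2/2=0$.

If the formula is satisfiable, $\phi'$ exceeds $\delta$ somewhere in $(0,t^*)$. Since $\phi'(0)=0$, we have $\phi'(t)=\delta$ for some $t\in(0,2)$. The point $(t,y(t),0)$ solves the LCP.

Suppose that the formula is unsatisfiable and that $(t,y,v)$ is a solution. Then $y$ minimizes $Q(t,y)-\eta v\mathbf 1^Ty$ over $y\ge0$, so $\|y-y(t)\|\le2\eta v\sqrt\nu$. Since $\partial_tQ(t,y(t))=0$, we obtain

$$\partial_t\tilde Q\le\frac{\eta^2\sqrt\nu}{2}\cdot2\eta v\sqrt\nu-\delta-\eta v\le-\delta<0 .$$

This contradicts feasibility. □

**5.4 Theorem.** *Let $A$ and $B$ be rational square matrices. Suppose that $A$ is not monotone, and that $B+B^T$ is not scalar and has a positive eigenvalue. Then solvability of the LCP is NP-complete for the matrices*

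$$U^T(A\oplus B^{(k)})U,\qquad k\geq1,\quad U\text{ rational orthogonal}.$$

PROOF. Choose a rational unit vector $a$ with $a^TAa=-\alpha<0$. Choose positive rationals $\sigma,\tau$ with $\sigma^2+\tau^2=1$ such that $\beta=\alpha\tau^2/\sigma^2$ lies strictly between the extreme eigenvalues of $(B+B^T)/2$.

Take $C=\operatorname{diag}(0,1,\dots,1)+E$ from Lemma 5.3, with a sufficiently small constant $c$. Let $X$ be obtained from $\beta E$ by dividing its first row and its first column by $\sigma$. Lemma 5.1 gives a matrix $V$ satisfying (12).

Add to $V$ zero rows for the block $A$, and replace its first column $v_1$ by $(\tau a,\sigma v_1)$. The columns remain orthonormal. Since $\sigma^2\beta-\tau^2\alpha=0$, the new matrix satisfies

$$V^T(A\oplus B^{(k)})V=\beta C .$$

Add unused copies of $B$, and complete $V$ by Lemma 2.2(b).

Consider the copy of $B$ reserved for the last column in Lemma 5.1. Since $\xi_\nu>0$, the component of $(A\oplus B^{(k)})^TV\xi$ in this copy is not parallel to that column. This vector is therefore not in the range of $V$. Lemma 5.2, applied to LCP$(\beta q,\beta C)$, completes the reduction. □

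**5.5 Example.** The pair (1) gives

$$A=MN^{-1}=\begin{pmatrix}0&-1\\3&8\end{pmatrix},$$

whose symmetric part has exactly one negative eigenvalue. Fix any rational $\varepsilon>0$. Take one copy of (1), add copies of the pair $(\operatorname{diag}(1,1+\varepsilon),I)$, and rotate. By Theorem 5.4, the resulting problems are NP-complete. □

## 6 Box Constraints

The hardness is not caused only by the possible absence of solutions. Consider the problem of finding $z\in[0,1]^n$ with

$$(Az+q)^T(y-z)\ge0\qquad\text{for all }y\in[0,1]^n, \tag{6}$$

which is always solvable. We use two published results.

- For symmetric $A$, problem (6) asks for a KKT point of a quadratic program on a box, which is CLS-complete [6].
- For general $A$, problem (6) belongs to PPAD, as a piecewise linear fixed point problem [5]. It is PPAD-hard because it includes finding an equilibrium of a polymatrix game with two actions per player [17].

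**6.1 Theorem.** *Let $\mathcal A$ be a class of rational square matrices closed under direct sums and rational orthogonal similarity. Assume that $x^TAx>0$ for some $A\in\mathcal A$ and some $x$. Then problem (6), restricted to $\mathcal A$, is*

*(a) solvable in polynomial time if all members are monotone;*

*(b) CLS-complete if all members are symmetric and some member is not monotone;*

*(c) PPAD-complete in the remaining case.*

PROOF. In case (a), introducing multipliers for the upper bounds gives a monotone LCP, which is a convex quadratic program.

In the other cases, taking direct sums yields a member $B$ whose symmetric part is indefinite. In case (c) we can also take $B$ nonsymmetric. Let $(q,X)$ be any instance of (6), with $X$ symmetric in case (b). Multiplication by a positive number does not change its solutions, so we may assume that $X$ is as small as Lemma 5.1 requires for $\beta=0$.

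That lemma and Lemma 2.2(b) give a matrix $\hat A\in\mathcal A$ with leading principal submatrix $X$. Extend $q$ by components larger than all absolute row sums of $\hat A$. In every solution the additional variables then vanish, and the others solve the given instance. □

## 7 Strongly Monotone Mappings

We return to the question raised by (1). For each of the following classes of matrices, let $\theta<\pi/2$ be the largest possible angle between $x$ and $Mx$.

| Class | Largest angle |
|---|---|
| $M$ symmetric, with spectrum in $[1,\kappa]$ | $\sin\theta=(\kappa-1)/(\kappa+1)$ |
| $x^TMx\ge\mu\Vert x\Vert^2$ for all $x$, and $\Vert M\Vert\le\Gamma$, where $0<\mu\le\Gamma$ | $\cos\theta=\mu/\Gamma$ |
| $\Vert I-M\Vert\le\gamma<1$ | $\sin\theta=\gamma$ |

The first value comes from the Kantorovich inequality. In the other two rows it is attained by a multiple of a plane rotation.

**7.1 Corollary.** *Let $M$ and $N$ range over the rational members of two such classes, with angles $\theta_1$ and $\theta_2$. Then GCP is decidable in polynomial time if $\theta_1+\theta_2\le\pi/2$, and NP-complete otherwise. For two symmetric classes, the polynomial case is*

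$$(\sqrt{\kappa_1}-1)(\sqrt{\kappa_2}-1)\le2. \tag{7}$$

*If (7) fails, NP-completeness persists when the symmetric part of $MN^{-1}$ has only one negative eigenvalue. Moreover, problem (6) with $A=MN^{-1}$ is then PPAD-complete.*

PROOF. The subspaces of these pairs form a coordinate-free class. If $\theta_1+\theta_2\le\pi/2$, then $(Mx)^TNx\ge0$ for all $x$, so (A) holds.

Otherwise both angles are positive. Choose rational $2\times2$ members that turn the same vector in opposite directions, through angles close to $\theta_1$ and $\theta_2$. Then $MN^{-1}$ is not monotone, so (A) and (B) fail. Condition (C) fails because both classes contain positive multiples of the identity. Theorem 3.1 applies.

For symmetric classes we have $\sqrt{\kappa_i}=\tan(\pi/4+\theta_i/2)$, and the addition formula turns the angle condition into (7). If (7) fails, the $2\times2$ matrix $MN^{-1}$ just constructed has positive eigenvalues but is not monotone. It is therefore nonsymmetric, and its symmetric part has exactly one negative eigenvalue. Now use Theorem 5.4, with the padding of Example 5.5, and Theorem 6.1(c). □

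For equal condition numbers, the threshold is $\kappa=3+2\sqrt2$. For the implicit complementarity problem $G(x)=x-Hx+q$ with $\|H\|\le\gamma$, it is $\gamma=\mu/\Gamma$ in general and $\gamma=2\sqrt\kappa/(1+\kappa)$ for symmetric $M$.

These numbers are known in other roles. Inequality (7) governs the positivity of products of positive definite matrices; see Strang [19] and Gustafson [8]. The two bounds on $\gamma$ occur in the existence and uniqueness theory of quasi-variational inequalities [15, 20]. Corollary 7.1 shows that, unless P = NP, they are also the exact limits of polynomial solvability.

## 8 Final Remarks

The hardness results apply to every class of nonlinear problems that contains the affine instances constructed here. They concern worst-case complexity and exact solutions. They do not rule out good approximations when monotonicity is only slightly violated.

By Theorem 3.1, any further tractable assumption must depend on the coordinate axes or fail to be preserved by direct sums, unless P = NP. The $P$-type condition (10) of [9] depends on the axes, as do the sufficient matrix classes for which algorithms have recently been improved [3, 12]. Our results do not determine the complexity of those classes.

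Two cases remain open. Theorem 5.4 does not cover padding blocks with scalar symmetric part. Theorem 6.1 does not cover classes in which every matrix is negative semidefinite.
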